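# Computable, Efficient Aggregation of Crossing Time Preferences Can Force a Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that consistently aggregates objectives with different discount functions needs only one extra number per objective to represent its preferences. This paper asks whether any program can act on those preferences. We construct a single finite, fully observed MDP, with rational data and two objectives, in which no choice of positive weights admits a computable optimal policy. Consequently, every computable policy either maximizes one objective alone or is worse for both objectives than some other computable policy. We then determine, for any number of objectives, exactly which sets of discount factors can rule out computable optimal policies. The answer depends on one integer, the multiplicative rank of the relative discounts after uniformly most patient objectives have been removed. At rank zero, an algorithm finds an optimal policy. At rank one, a computable optimal policy exists for all computable weights, but no algorithm finds it. At higher rank, acting optimally can be exactly as hard as computing a complete, consistent extension of Peano arithmetic.

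## 1 Introduction

An agent that serves several principals must reconcile their attitudes toward time as well as their rewards. Pitis [14] studies this problem for objectives whose discount factors may depend on state and action. Building on Harsanyi [6], he shows that a consistent aggregator cannot in general be Markovian. It must maximize a weighted sum of the objectives, multiplying each weight by that objective's own discount at every step. Appending the weights to the state restores the Markov property.

This settles how to represent the aggregate preference. We ask whether it can be implemented: *for which time preferences is some optimal aggregate policy computable?*

For constant discounts, the answer is reassuring. An optimal policy counts to a fixed time and is stationary afterward [5]. Bahmani et al. [1] recently showed that it can be found in polynomial time when the discounts are reasonably spaced. Both results use the fact that one objective is always the most patient. With state-dependent discounts, that role can change hands.

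We show that such reversals can leave no computable compromise at all, and we characterize the discounts for which this happens. The obstruction is stronger than undecidability of planning. It occurs in one fixed environment, for all weights at once, and for programs written with full knowledge of that environment. The two obstructions also begin at different points of our classification.

Section 2 illustrates the classification. Section 3 proves the impossibility result, and Section 4 proves its converse. Section 5 treats historical discounting, diverse beliefs and related work. Section 6 concludes.

## 2 Motivation: The Fair-Weather Procrastinator

Consider an agent who, like the procrastinator of [14], values both `work` and `play`. She always discounts `work` by 0.6. She discounts `play` by 0.4 on rainy days and by 0.8 on sunny days. Starting from equal weights, after $i$ sunny days and $j$ rainy days she must weight `play` relative to `work` by
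$$x=(4/3)^i(2/3)^j .$$
Neither objective wins out for good, and the possible values of $x$ are dense in $(0,\infty)$.

Updating $x$ is easy, so one might expect a program to behave optimally in any finite environment with these discounts. Our results say otherwise. They also show that the answer is sensitive to the arithmetic of the discounts:

| `work` | `play` (rain, sun) | third objective | rank | optimal policy under equal weights |
|---|---|---|---|---|
| 0.6 | 0.4, 0.5 | none | 0 | finite memory suffices |
| 0.6 | 0.4, 0.8 | none | 2 | **none need be computable** |
| 0.6 | 0.4, 0.9 | none | 1 | a computable one exists |
| 0.6 | 0.4, 0.9 | 0.95 | 1 | a computable one exists |
| 0.6 | 0.4, 0.9 | 0.1 | 2 | **none need be computable** |

In the third row, a sunny day exactly cancels a rainy one. Adding a very patient objective to that row is harmless. Adding a very impatient one destroys computability, even though its relative weight vanishes exponentially along every trajectory.

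## 3 Impossibility of Computable, Efficient Aggregation

**Notation.** An MDP has finitely many states and actions, a start state $s_0$, and rational transition probabilities $T(s'\mid s,a)$. Its $n$ objectives have rewards $R(s,a)\in\mathbb Q^n$ and discounts $\gamma(s,a)\in(\mathbb Q\cap(0,1))^n$. Products, powers and inequalities of vectors are coordinatewise. Policies may be randomized and history dependent, and have vector value
$$V(s,\Pi)=\mathbb E\sum_{t\ge0}\Big[\prod_{k<t}\gamma(s_k,a_k)\Big]R(s_t,a_t).$$
A policy is *$w$-optimal* if it maximizes $w\cdot V(s_0,\Pi)$. The axioms of [14] lead to this criterion with every $w_i\ne0$.

Let $W(s,w)=\sup_\Pi w\cdot V(s,\Pi)$. Then $W(s,w)=\max_aQ(s,a,w)$, where
$$Q(s,a,w)=w\cdot R(s,a)+\sum_{s'}T(s'\mid s,a)\,W\big(s',w\gamma(s,a)\big).\tag{1}$$
Call a maximizing action *greedy*. The weight $w(h)$ after history $h$ is $w$ times the discounts along $h$. By telescoping, a policy's loss is the expected sum of the gaps $W-Q$ along its trajectory. Hence a policy is $w$-optimal if and only if, at every history $h$ of positive probability, it uses only actions that are greedy for $w(h)$.

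A policy is *computable* if an algorithm, given a history, approximates its action probabilities to any requested precision. A policy *computes* a set if that set is computable from every oracle supplying such approximations.

### 3.1 Representing time preferences

A *palette* $\Gamma$ is a nonempty finite set of discount vectors. An MDP is *over* $\Gamma$ if every $\gamma(s,a)$ belongs to $\Gamma$. In constructions we may also use products of palette vectors as discounts, since a transition can be subdivided into forced steps without reward.

Objectives $i$ and $j$ *cross* if $g_j/g_i$ is above 1 for some $g\in\Gamma$ and below 1 for another. They cross *incommensurably* if, in addition, these ratios are not all integer powers of one number.

**Definition (Core and rank).** While more than one objective remains, delete an objective $i$ that satisfies $g_i\ge g_j$ for all $g\in\Gamma$ and all remaining $j$. Stop when there is no such objective. The remaining objectives form the *core*. Fix a core objective $k$. The *rank* of $\Gamma$ is the rank of the multiplicative group generated by the vectors $(g_i/g_k)_{i\in\text{core}}$, for $g\in\Gamma$.

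The rank does not depend on $k$. Nor does it depend on the order of deletion, because two objectives that are eligible together have identical discounts. It is zero exactly when no two objectives cross.

### 3.2 Representing computations as preferences

Our first result shows how complicated a single binary choice can be as a function of the weights. Take $n\in\{2,3\}$, and write $x(w)=w_2/w_1$ and $z(w)=w_3/w_1$.

A *cell* is a set $[C]=\{w>0:Cw>0\}$ with $C\in\mathbb Z^{4\times n}$. Cells include the empty set and all rational open boxes in the coordinates $(x,z)$. An *effectively open cone* is the union of a computable sequence of cells. For example, the preimage of a computably enumerable union of rational open intervals under a computable function of $(x,z)$ is such a cone.

**Theorem 1 (Representation).** *Let $U,D$ be discount vectors with $x(U)>1>x(D)$. If $n=3$, assume also that $z(U),z(D)<1$. Let $O^+,O^-$ be disjoint effectively open cones with $O^\pm U=O^\pm$. From programs listing their cells, one can construct an MDP over $\{U,D\}$ with a state $s_\star$, whose actions are $+$ and $-$, such that for all $w>0$ the difference*
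$$Q(s_\star,+,w)-Q(s_\star,-,w)$$
*is positive on $O^+$, negative on $O^-$, and zero elsewhere.*

*Sketch of Proof.* In a region with constant discount $D$, equation (1) determines the values at $w$ from the values at $wD$. We arrange for differences between these values to simulate a counter machine, which starts where $x$ is near 1. The machine lists cells and tests the weights against them. A larger ratio $x$ gives it more running time. A random number of steps with discount $U$ makes $x$ arbitrarily large without changing membership in $O^\pm$. Thus every successful test, however late, contributes to the preference at $s_\star$. Appendix B.2 gives the construction. ∎

### 3.3 Impossibility result

Let $I^+$ and $I^-$ be the sets of programs $e$ that, on input $e$, halt with output 1 and 0 respectively. A *separator* is a set that contains $I^+$ and is disjoint from $I^-$. By diagonalization, no separator is computable.

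**Theorem 2 (Impossibility).** *If $\Gamma$ has rank at least two, there is an MDP over $\Gamma$ in which, for every $w\in(\mathbb R\setminus\{0\})^n$, every $w$-optimal policy computes a separator. In particular, no such policy is computable.*

*Sketch of Proof.* Rank two supplies two independent ways to move the weights. One provides running time for Theorem 1. The other selects among infinitely many disjoint invariant cones $O_e$, one for each program. We take $O^\pm=\bigcup_{e\in I^\pm}O_e$ and let chance bring the agent to $s_\star$ with weights in these cones. Its choices then separate $I^+$ from $I^-$. If the initial weights are themselves noncomputable, we recover what we need of them from the policy or from a finite amount of advice. See Appendix B.3. ∎

Call a policy *efficient* if no policy is strictly better for every objective. It makes no difference if only computable competitors are allowed: a strict improvement survives truncating the horizon and rounding the probabilities. Call a policy a *dictatorship* if it maximizes some single $V_i$.

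**Corollary 1 (Dictatorship).** *Suppose that $n\ge2$ and every two objectives cross incommensurably. For every rational $\varepsilon\in(0,1)$ there is an MDP over $\Gamma$ in which:*

1. *some stationary policy gives every objective at least $1-2\varepsilon$; but*
2. *every computable efficient policy is a dictatorship, and gives every objective except the dictator at most $\varepsilon$.*

The proof is in Appendix B.4. For two objectives, the hypothesis says exactly that the rank is at least two. It holds, for instance, when $\gamma_1\equiv0.9$ and $\gamma_2\in\{0.89,0.91\}$.

**Remark 3.3.1** Theorem 2 identifies the required computing power exactly. For an oracle, the following are equivalent [7, 16]: it computes a separator; it computes a complete, consistent extension of Peano arithmetic; it computes a member of every nonempty effectively closed subset of $\{0,1\}^{\mathbb N}$. For computable $w$, the non-greedy pairs $(h,a)$ can be enumerated by approximating (1). The deterministic policies that are greedy everywhere therefore form a nonempty effectively closed set. So any separator computes a $w$-optimal policy, in every MDP.

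**Remark 3.3.2** These results concern exact efficiency. Truncating the horizon gives a computable policy with arbitrarily small loss, and our MDPs rely on exact cancellations. Corollary 1 says that every computable compromise can be unanimously improved by another computable policy. It does not say that the improvement is large.

## 4 Escaping Impossibility with Ordered or Commensurable Patience

The rank condition in Theorem 2 cannot be weakened.

**Theorem 3 (Possibility).** *Consider MDPs over $\Gamma$.*

1. *At rank zero, every $w\in\mathbb R^n$ admits a finite-memory optimal policy. An algorithm finds one, given the MDP and a rational $w$.*
2. *At rank one, every computable $w$ admits a computable optimal policy. However, no algorithm takes an MDP over $\Gamma$ and returns a greedy first action for $w=\mathbf 1$.*

*Sketch of Proof.* A uniformly most patient objective can be eliminated using finite memory, which reduces the problem to the core. At rank zero, an ordinary MDP remains. At rank one, the relative weights are indexed by a single integer. Over any interval of this integer, the Bellman equalities have a solution space of bounded dimension. Knowing the limit superior of that dimension lets a program recognize when it has discarded all the non-greedy actions in an interval. See Appendix B.5. ∎

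**Corollary 2 (Classification).** *Every MDP over $\Gamma$ has a computable optimal policy for every computable weight vector if and only if $\Gamma$ has rank at most one.*

## 5 Discussion and Related Work

### 5.1 Forgetting the Past Need Not Help

Pitis [14] proposes two departures from dynamic consistency. Under *$N$-step commitment*, the weights are reset every $N$ steps. Only finitely many weight vectors then occur, so greedy behavior is given by a finite table.

Under *historical discounting*, the weights are pulled gradually toward their initial values. With equal initial weights and aggregate discount 1, they start at $\mathbf 1$ and follow
$$y\ \longmapsto\ \eta\,y\,\gamma(s,a)+(1-\eta)\mathbf 1 .$$
We take the agent to replan at each step, choosing an action that is greedy for the current $y$. This can be noncomputable even at rank one, where the fully consistent agent is computable.

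**Corollary 3.** *For two crossing objectives and any rational $\eta\in(0,1)$, there is an MDP over $\Gamma$ in which no computable policy implements historical discounting.*

The reason is that averaging produces infinitely many weight ratios in a bounded range, and these can index programs (Appendix B.6).

### 5.2 Extension to Diverse Beliefs

A discount can be read as a survival probability, so the impossibility extends to principals who disagree about the dynamics, as in [4].

Take the two-objective MDP of Theorem 2 and a rational $\bar\gamma<1$ larger than all its discounts. Adding $c(1-\gamma_i)$ to $R_i$ shifts $V_i$ by $c$. After such a shift and a rescaling, we may assume $0\le R_i\le1-\gamma_i/\bar\gamma$. In model $i$, let $(s,a)$ lead to $s'$ with probability $T(s'\mid s,a)\gamma_i(s,a)/\bar\gamma$, to a goal with probability $R_i(s,a)$, and otherwise to a sink. The goal pays 1 once, and there are no other rewards.

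With common discount $\bar\gamma$, the value in model $i$ is $\bar\gamma V_i$. Thus there are two finite MDPs such that no prior giving positive probability to both has a computable Bayes-optimal policy.

### 5.3 Related Work

**Diverse Discounts** Feinberg and Shwartz [5] and Bahmani et al. [1] treat constant discounts, which have rank zero. Our elimination step extends their observation that the most patient objective eventually prevails. Carrying welfare weights as a state variable goes back at least to Lucas and Stokey [10].

**Computation by Bellman Equations** Iterated piecewise linear maps can simulate Turing machines [8]. Balaji et al. [2] simulate time-bounded counter programs by value iteration, proving that finite-horizon planning is EXPTIME-complete. Lemmas 1 and 2 below adapt two devices from their proof: a common offset in place of subtraction, and masking in place of branching. What we add to the simulation is the use of the weights to supply both unbounded running time and infinitely many inputs.

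**Undecidable Planning** Threshold problems are undecidable for POMDPs [11] and for non-rectangular robust MDPs [17]. Values under a prior over finitely many MDPs can nevertheless be approximated [3]. Undecidability over a family of instances leaves open whether each instance has a computable optimal policy. Theorem 3 shows that the two questions can have different answers.

**Computability and Choice** Mihara [12] proves that computability forces dictatorship in Arrow's framework with countably many voters. Computable opponents in repeated games can lack computable best responses [15], and the universal Bayesian agent AIXI is not computable [9]. Those settings contain an infinite population or arbitrary programs. Corollary 1 needs only two principals and a known finite MDP.

## 6 Conclusion and Future Work

A compact representation of aggregate preferences does not guarantee that a program can follow them. The rank of the time preferences decides when it can. A designer whose principals may have incommensurably crossing time preferences must accept some inefficiency, however small, or allow one principal to dictate.

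Our constructions use stochastic transitions, and we do not know whether the classification changes for deterministic MDPs. We also leave open how few states suffice for Corollary 1.

## References

[1] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.

[3] B. Bordais, J.-F. Raskin. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938, 2026.

[4] N. Desai, A. Critch, S. Russell. Negotiable reinforcement learning for Pareto optimal sequential decision-making. *NeurIPS*, 2018.

[5] E. Feinberg, A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research* 19, 1994.

[6] J. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy* 63, 1955.

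[7] C. Jockusch, R. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the AMS* 173, 1972.

[8] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

[9] J. Leike, M. Hutter. On the computability of AIXI. *UAI*, 2015.

[10] R. Lucas, N. Stokey. Optimal growth with many consumers. *Journal of Economic Theory* 32, 1984.

[11] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

[12] H. R. Mihara. Arrow's theorem and Turing computability. *Economic Theory* 10, 1997.

[13] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] S. Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. *NeurIPS*, 2023.

[15] J. Nachbar, W. Zame. Non-computable strategies and discounted repeated games. *Economic Theory* 8, 1996.

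[16] R. Soare. *Turing Computability: Theory and Applications*. Springer, 2016.

[17] M. Suilen, G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $\Gamma$ | palette of permitted discount vectors |
| $W,\ Q$ | optimal aggregate state and action values |
| $x(w),\ z(w)$ | the ratios $w_2/w_1$ and $w_3/w_1$ |
| $U,\ D$ | discount vectors that move $x$ up and down |
| $[C]$ | the cell $\{w>0:Cw>0\}$ |
| $I^\pm$ | programs that output 1 or 0 on their own index |
| $\mathbf 1,\ \mathbf e_q,\ \lVert\cdot\rVert$ | all-ones vector, unit vector, maximum norm |

## B Proofs

### B.1 Two lemmas

Call a function *PL* if it is built from rational linear forms by rational linear combinations and maxima. A map is PL if its coordinates are. PL maps are Lipschitz and positively homogeneous, and they are closed under minima and composition.

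**Lemma 1.** *Let $\Phi:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ be PL, and let $D$ be a discount vector. For every sufficiently small rational $\lambda>0$, one can construct an MDP with constant discount $D$ and states $(j,\pm)$, $1\le j\le d$, in which the differences $f_j(w)=W((j,+),w)-W((j,-),w)$ satisfy*
$$f(w)=\lambda\,\Phi\big(f(wD),w\big).$$

*Proof.* Every PL function is a difference of two maxima of finitely many rational linear forms. This follows by induction, since a sum of maxima is a maximum of sums, and
$$\max(P-N,\,P'-N')=\max(P+N',\,P'+N)-(N+N').$$
Write $\Phi_j=P_j^+-P_j^-$ in this way. Take $\lambda$ so small that $L=1/(2d\lambda)$ bounds the absolute value of every coefficient in these forms.

Give state $(j,\pm)$ one action for each form $\ell(f,w)=c\cdot f+r\cdot w$ in $P_j^\pm$. The action has reward $\lambda r$. For each $k$, it moves to $(k,+)$ with probability $\lambda(L+c_k)$ and to $(k,-)$ with probability $\lambda(L-c_k)$. These probabilities are nonnegative and sum to 1. By (1), the action's value is
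$$\lambda\,\ell\big(f(wD),w\big)+\lambda L\sum_k\big[W((k,+),wD)+W((k,-),wD)\big].$$
The second term is common to all states and actions. Maximizing and subtracting gives the claim. ∎

A *controller* is a deterministic machine with a finite control and finitely many nonnegative integer counters, initially zero. Its *mode* $\mu$ consists of its control state and the list of counters that are zero. The mode determines the next control state $q(\mu)$ and an integer vector $d_\mu$ to be added to the counters, which must stay nonnegative along the run. It also determines a rational matrix $M_\mu$ to be applied to an auxiliary real vector $u$. Write $(q_t,c_t,u_t)$ for the run. Note that $q_t$ and $c_t$ do not depend on $u_0$.

**Lemma 2.** *For every controller, one can construct a PL map $F$ and a rational $\kappa>0$ such that, whenever $\|u_0\|\le\sigma$,*
$$F^t(\sigma\mathbf e_{q_0},\,0,\,u_0)=(\sigma\mathbf e_{q_t},\ \sigma c_t,\ \kappa^tu_t)\qquad\text{for all }t\ge0.$$

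*Proof.* Choose $\kappa$ so that $\|\kappa M_\mu u\|\le\|u\|$ for all $\mu$ and $u$. Given an input $(\bar q,\bar c,\bar u)$, put $\bar\sigma=\sum_q\bar q_q$. For a mode $\mu$ with control state $q$, let $\chi_\mu$ be the minimum of:

- $\bar q_q$;
- $\min(\bar\sigma,\bar c_j)$, for each counter $j$ that $\mu$ declares nonzero;
- $\bar\sigma-\min(\bar\sigma,\bar c_j)$, for each counter $j$ that $\mu$ declares zero.

If $(\bar q,\bar c)=(\sigma\mathbf e_{q_t},\sigma c_t)$, then $\chi_\mu=\sigma$ for the current mode and $\chi_\mu=0$ for every other mode. Let $\operatorname{clip}(v,\chi)=\max(-\chi,\min(v,\chi))$ coordinatewise, and define
$$F(\bar q,\bar c,\bar u)=\Big(\sum_\mu\chi_\mu\mathbf e_{q(\mu)},\ \ \bar c+\sum_\mu\chi_\mu d_\mu,\ \ \sum_\mu\operatorname{clip}(\kappa M_\mu\bar u,\chi_\mu)\Big).$$
When $\|\bar u\|\le\sigma$, clipping leaves the current mode's term unchanged and sets the others to zero. The bound $\|\bar u\|\le\sigma$ is preserved, so the claim follows by induction. ∎

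### B.2 Proof of Theorem 1

Put $\alpha=x(U)$. Replace $D$ by a power so that $\rho:=1/x(D)\ge\alpha^4$. Let $K$ be the least integer with $\theta:=\alpha^K/\rho>1$, so that $\theta\le\alpha$. Choose an integer $N$ with $\theta^N\ge\rho^2$.

Fix $O\in\{O^+,O^-\}$ and a computable list of its cells in which each appears infinitely often. Steps 1–3 construct two states whose values differ by a function $\Delta\ge0$ that is positive exactly on $O$. All weight vectors below are positive.

**Step 1: the controller.** The auxiliary vector is $u=(b,p,G)\in\mathbb R\times\mathbb R^n\times\mathbb R^{4\times n}$, with $G_0=0$. Each step first performs one of four operations:

- do nothing;
- add $p_k$ to an entry $G_{jk}$, or subtract it;
- *slide*, which multiplies each row of $G$ by $U^{-K}$;
- *clear*, which sets $G=0$.

The step then multiplies $p$ and each row of $G$ by $D^{-1}$. The coordinate $b$ never changes.

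The controller works in rounds. It first *loads*: it computes the next matrix $C$ in the list, which a counter machine can do [13], and makes $|C_{jk}|$ additions or subtractions at each entry, according to the sign of $C_{jk}$. If loading ends at time $\tau$, it then makes $N\tau$ slides, followed by one clear. Call $\tau,\dots,\tau+N\tau$ the *display times* of the round. They are marked by designated control states.

To time the slides, use two extra counters whose sum at time $t$ is $Nt$. During loading, the first gains $N$ per step and the second is zero. In a display state with the first counter positive, the controller slides, subtracts 1 from the first counter and adds $N+1$ to the second. When the first counter is zero, the controller clears, adds $N$ to the second, and exchanges their roles.

We have $p_t=p_0D^{-t}$, and at the end of loading $G_\tau=C\operatorname{diag}(p_\tau)$. So at display time $t=\tau+j$,
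$$G_t\mathbf 1=C\big(p_0D^{-t}U^{-Kj}\big).\tag{2}$$

**Step 2: running the controller in an MDP.** With $\epsilon=(\alpha-1)/\alpha^3$, define
$$\begin{aligned}\sigma(w)&=\max\big(0,\min(w_2-w_1,\ \rho w_1-w_2)\big),\\ b(w)&=\max\big(0,\min(w_2-\alpha w_1,\ \alpha^3w_1-w_2,\ w_1-w_3)\big),\\ p_i(w)&=\min\big(\epsilon w_i,\ \sigma(w)\big),\end{aligned}$$
omitting $w_1-w_3$ if $n=2$. Let
$$\iota(w)=\big(\sigma(w)\mathbf e_{q_0},\ 0,\ (b(w),p(w),0)\big).$$
Both $b(w)$ and $p_i(w)$ lie in $[0,\sigma(w)]$. Hence Lemma 2 applies to $\iota(w)$, and $\iota(w)=0$ unless $1<x(w)<\rho$. If $b(w)>0$, then $\|w\|\le\alpha^3w_1$ and $\sigma(w)\ge(\alpha-1)w_1$, so $p(w)=\epsilon w$.

Define a PL function on the domain of $F$ by
$$\operatorname{out}\big(\bar q,\bar c,(b,p,G)\big)=\max\Big(0,\ \min\Big(\sum_{q\text{ display}}\bar q_q,\ b,\ (G\mathbf 1)_1,\dots,(G\mathbf 1)_4\Big)\Big).$$
Apply Lemma 1 to $F(f)+\iota(w)$, with one extra coordinate equal to $\operatorname{out}(F(f)+\iota(w))$. Take $\lambda$ small enough that $\lambda\|F(f)\|\le\|f\|$ for all $f$. By homogeneity, we obtain value differences $f$ and $H$ with
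$$f(w)=\lambda\big[F(f(wD))+\iota(w)\big],\qquad H(w)=\operatorname{out}(f(w))\ge0 .$$

Suppose $x(w)\le1$. Then $\iota(wD^k)=0$ for all $k\ge0$, so $\|f(w)\|\le\|f(wD^k)\|$. The right side tends to zero because values are $O(\|wD^k\|)$. Thus $f(w)=0$.

Suppose instead that $x(w)>1$. There is a unique $t\ge0$ with $1<x(wD^t)\le\rho$, and the recursion gives
$$f(w)=\lambda^{t+1}F^t\big(\iota(wD^t)\big).$$
If $b(wD^t)=0$, then $H(w)=0$. Otherwise the controller starts with $p_0=\epsilon wD^t$. Lemma 2 and (2) now yield:

> $(*)$ $H(w)>0$ if and only if some round, with matrix $C$, has a display time $t=\tau+j$ such that $b(wD^t)>0$ and $wU^{-Kj}\in[C]$.

**Step 3: supplying time.** Let $o^+,o^-$ be the two states whose values differ by $H$. Add states $v^+,v^-$, each with one action, reward zero and discount $U$. State $v^\pm$ stays in place or moves to $o^\pm$, each with probability $1/2$. Then
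$$\Delta(w):=W(v^+,w)-W(v^-,w)=\sum_{m\ge1}2^{-m}H(wU^m)\ \ge0 .$$
If $\Delta(w)>0$, then $(*)$ puts some $wU^{m-Kj}$ in $O$. By invariance, $w\in O$.

Conversely, let $w$ lie in a listed cell $[C]$. Choose a round for $C$ with $\tau$ so large that
$$x(w)\rho^{-\tau}\le\alpha<x(w)\rho^{\tau}$$
and, if $n=3$, $z(w)z(D)^\tau<1$. For $0\le j\le N\tau$, put $y_j=wU^{Kj}D^{\tau+j}$. Then $x(y_j)=x(w)\rho^{-\tau}\theta^j$. This sequence starts at or below $\alpha$, ends above $\alpha$, and grows by a factor of at most $\alpha$ per step. So some $j\ge1$ has $\alpha<x(y_j)\le\alpha^2$. If $n=3$, we also have $z(y_j)<1$. Hence $b(y_j)>0$. Applying $(*)$ to $wU^{Kj}$ gives $H(wU^{Kj})>0$, and therefore $\Delta(w)>0$.

**Step 4: the choice.** Carry out Steps 1–3 for both cones. This gives states $v^\pm_1$ with difference $\Delta_1$ for $O^+$, and states $v^\pm_2$ with difference $\Delta_2$ for $O^-$. At $s_\star$, both actions have reward zero and discount $U$. Action $+$ moves uniformly to $v_1^+$ or $v_2^-$, and action $-$ moves uniformly to $v_1^-$ or $v_2^+$. Then
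$$Q(s_\star,+,w)-Q(s_\star,-,w)=\tfrac12\big[\Delta_1(wU)-\Delta_2(wU)\big].$$
Since the cones are disjoint and invariant, this has the required sign. Every step of the construction is effective. ∎

### B.3 Proof of Theorem 2

**Lemma 3.** *If $\Gamma$ has rank at least two, then after renumbering the objectives one of the following holds.*

*(a) Objectives 1 and 2 cross incommensurably.*

*(b) Objectives 1 and 2 cross, and some product $E$ of palette vectors has $E_1=E_2>E_3$.*

*Proof.* Restrict attention to the core, and suppose that no pair crosses incommensurably. Order the objectives by pointwise patience on $\Gamma$. Choose one representative from each class of identical maximal objectives. Any two representatives cross, and every objective lies below one of them. There are at least two, since no core objective lies above all the others.

Let $\mathcal C$ be the convex cone generated by the vectors $\log g$, $g\in\Gamma$, in $\mathbb R^{\text{core}}/\mathbb R\mathbf 1$. Suppose that $\mathcal C$ lies in a line. For a crossing pair $i,j$, the functional $\xi\mapsto\xi_j-\xi_i$ is injective on that line. The group defining the rank then embeds in the cyclic group generated by the ratios $g_j/g_i$, a contradiction. So $\mathcal C$ has dimension at least two, and $\mathcal C\setminus\{0\}$ is connected.

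As $i$ ranges over the representatives, the closed sets $\{\xi:\xi_i=\max_k\xi_k\}$ cover $\mathcal C\setminus\{0\}$. No single one covers it, since that objective would lie above all the others. By connectedness, two of them share a point $\xi\in\mathcal C\setminus\{0\}$. After renumbering, objectives 1 and 2 cross and $\xi_1=\xi_2>\xi_3$.

Write $\xi=\sum_ga_g\log g$ with $a\ge0$. Write $x(g)=\beta^{m_g}$ with $\beta\ne1$ and integers $m_g$. The condition $\xi_1=\xi_2$ is $\sum_ga_gm_g=0$. Rational points are dense in the polyhedron $\{a\ge0:\sum_ga_gm_g=0\}$, so we may take $a$ rational while keeping $\xi_1>\xi_3$. Scale $a$ to be integral and put $E=\prod_gg^{a_g}$. ∎

We first prove the theorem for $w>0$. Objectives not named in Lemma 3 receive zero rewards and can be ignored.

In each case we define disjoint $U$-invariant cones $O_e$, effectively open uniformly in $e$. We apply Theorem 1 to $O^\pm=\bigcup_{e\in I^\pm}O_e$, which are effectively open because $I^\pm$ are computably enumerable. We then add an *entrance* whose states have one action and no reward.

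Let $\Pi$ be $w$-optimal. At a two-action state reached through the entrance, approximating $\Pi$ to within $1/3$ identifies an action of positive probability. That action is greedy. At $s_\star$ with weight in $O_e$, it must be $+$ if $e\in I^+$ and $-$ if $e\in I^-$. It therefore suffices to compute from $\Pi$, for all but finitely many $e$, an entrance history that reaches $s_\star$ with weight in $O_e$.

**Case (a).** There are $U,D\in\Gamma$ with $\alpha=x(U)>1>\beta=x(D)$ and $\log\beta/\log\alpha$ irrational. Otherwise all the numbers $\log x(g)$ would be rational multiples of one another, and would generate a cyclic group. By the density of irrational rotations, $\{\alpha^i\beta^j:i,j\ge1\}$ is dense in $(0,\infty)$. Put
$$O_e=\big\{w>0:\ \log_\alpha x(w)\in\mathbb Z+(2^{-e-1},2^{-e})\big\}.$$

The start state $s_0$ has discount $U$ and moves uniformly to $s_0$ or $s_1$. State $s_1$ has discount $D$ and moves uniformly to $s_1$, $s_\star$ or $s_?$. At $s_?$ the agent chooses reward $(1,0)$ or $(0,1)$ and then enters a sink without reward. Both $s_\star$ and $s_?$ are reached with every weight $wU^iD^j$, $i,j\ge1$.

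A greedy action at $s_?$ certifies either $x(w)\le\alpha^{-i}\beta^{-j}$ or $x(w)\ge\alpha^{-i}\beta^{-j}$. By density, $\Pi$ therefore computes $x(w)$ to any precision. Given $e$, search in parallel over $(i,j)$ until $wU^iD^j\in O_e$ is verified. The search ends, again by density.

**Case (b).** Choose $g^\pm\in\Gamma$ with $x(g^+)>1>x(g^-)$. For large $m$, the vectors $U=g^+E^m$ and $D=g^-E^m$ satisfy the hypotheses of Theorem 1. Define the computable function
$$\psi(w)=\frac1{\log z(E)}\Big(\log z(w)-\frac{\log z(U)}{\log x(U)}\log x(w)\Big).$$
Then $\psi(wU)=\psi(w)$ and $\psi(wE)=\psi(w)+1$. Put $O_e=\{w>0:|\psi(w)-2e|<1\}$.

The start state has discount $E$ and moves uniformly to itself or to $s_\star$. Fix an integer $j_0$ with $|\psi(w)+j_0|<1$, and build it into the reduction. For all large $e$, the history that reaches $s_\star$ after $j_0+2e$ steps has weight in $O_e$.

**Signs.** Finally, take $2^n$ copies of the MDP, one for each way of changing the signs of the reward coordinates. A new start state enters a uniformly random copy. If $w$ has no zero coordinate, then in the copy matching its signs, a $w$-optimal policy solves the original MDP for positive weights. It therefore computes a separator. ∎

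### B.4 Proof of Corollary 1

For each pair $i\ne j$, take the MDP from case (a) in which only $i$ and $j$ have rewards. Scale its rewards so that all values lie in $[-\varepsilon,\varepsilon]$. Add a start state with actions $0,1,\dots,n$. All have the same discount and lead to a uniformly random one of these MDPs. Action $0$ pays $1-\varepsilon$ to every objective. Action $i\ge1$ pays 1 to objective $i$ and nothing to the others. Any stationary policy that starts with action $0$ proves the first claim.

Let $\Pi$ be computable and efficient. The set of attainable value vectors is convex, since a lottery over policies is equivalent to a randomized history-dependent policy. This set is disjoint from the open orthant $V(s_0,\Pi)+\mathbb R^n_{>0}$. A separating hyperplane gives a nonzero $w\ge0$ for which $\Pi$ is optimal.

Suppose $w_i,w_j>0$ for some $i\ne j$. Fix a first action that $\Pi$ takes with positive probability. The continuation of $\Pi$ in the MDP for $\{i,j\}$ is then computable and optimal for positive weights, contradicting case (a). So $w$ has a single positive coordinate $i$. Thus $\Pi$ maximizes $V_i$, and it must start with action $i$. Every other objective receives at most $\varepsilon$. ∎

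### B.5 Proof of Theorem 3

Absorb $w$ into the rewards, so that the initial weight is $\mathbf 1$. Rewards are now real. They are computable if $w$ is computable, and rational if $w$ is rational.

**Eliminating a most patient objective.** Suppose $n\ge2$ and $\gamma_1\ge\gamma_j$ everywhere, for all $j$. Let $V_1^*$ be the optimal value for objective 1 alone. Replace $R_1$ by its advantage
$$R_1(s,a)+\gamma_1(s,a)\sum_{s'}T(s'\mid s,a)V_1^*(s')-V_1^*(s).$$
By telescoping, this shifts the values of all policies equally. Now $R_1\le0$, and each state has a *safe* action, meaning one with $R_1=0$. Choose $c>0$ so that all unsafe actions have $R_1\le-c$. Let $B$ bound $|V_j|$ for all $j\ge2$, and choose a rational $\delta\in(0,1)$ with $2nB\delta<c$.

For $j\ge2$, the ratio $\xi_j(h)=w_j(h)/w_1(h)$ is a product of numbers from a finite subset of $(0,1]$. It never increases, and it takes only finitely many values above $\delta$. If all $\xi_j(h)\le\delta$, an unsafe action has value at most $w_1(h)(-c+nB\delta)$. Playing safely forever has value at least $-w_1(h)nB\delta$. So unsafe actions are then not greedy.

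Build a finite MDP whose state records $s$ and, for each $j\ge2$, either the value $\xi_j>\delta$ or the fact that $\xi_j\le\delta$. Modify it as follows.

- Where all $\xi_j\le\delta$, delete the unsafe actions.
- Elsewhere, take the least $j$ with $\xi_j>\delta$ and add $R_1(s,a)/\xi_j$ to $R_j(s,a)$.
- Drop objective 1.

Every remaining action contributes the same weighted reward as before, and no greedy action was deleted. An optimal policy for the new MDP thus gives one for the old MDP, using finite extra memory. The construction preserves computability of the rewards. For rational rewards it is effective and preserves rationality.

Repeat until only the core remains. At rank zero this is a finite MDP with one objective. It has a stationary optimal policy, which linear programming finds when the data are rational. This proves part 1.

**Rank one: existence.** On the core, renumbered from 1, we can write $\gamma(s,a)=\gamma_1(s,a)\,v^{m(s,a)}$. Here $v$ is a fixed positive rational vector, and the exponents are integers with $|m(s,a)|\le L$. Every reachable weight is a positive multiple of $v^k$, for an integer $k$ that is computable from the history.

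Call $(s,k,a)$ *good* if $a$ is greedy at $(s,v^k)$. By (1) and homogeneity, this holds exactly when
$$f(s,k)=v^k\cdot r(s,a)+\gamma_1(s,a)\sum_{s'}T(s'\mid s,a)\,f\big(s',k+m(s,a)\big)\tag{3}$$
is satisfied by $f(s,k)=W(s,v^k)$ and $r=R$. These values are uniformly computable by truncating the horizon, so the triples that are not good can be enumerated.

Now treat both $f$ and $r$ as unknowns, with $f$ defined for $|k|\le N+L$. Let $\mathcal L_{N,t}$ be the real solution space of the equations (3) for all triples with $|k|\le N$ that have not been enumerated by stage $t$. The coefficients are rational, so $\dim\mathcal L_{N,t}$ is computable. As $t$ grows, these spaces increase. They eventually equal the space $\mathcal L_N$ defined by the good triples alone.

The dimensions of the $\mathcal L_N$ are bounded independently of $N$. Indeed, suppose a solution has $r=0$, and has $f=0$ for $N<|k|\le N+L$. Every $(s,k)$ has a good action, so (3) gives $\|f\|\le(\max\gamma_1)\|f\|$, and hence $f=0$. A solution is thus determined by $r$ and by $2L$ values per state.

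Let $d=\limsup_N\dim\mathcal L_N$, and choose $N_0$ so that $\dim\mathcal L_N\le d$ for all $N\ge N_0$. Build these two integers into the following program. Given $(s,k)$, search for $N\ge\max(N_0,|k|)$ and $t$ with $\dim\mathcal L_{N,t}=d$. Such a pair exists by the choice of $d$.

For this pair, $\mathcal L_{N,t}\subseteq\mathcal L_N$ and $\dim\mathcal L_N\le d$, so the two spaces coincide. The true values and rewards therefore satisfy every equation defining $\mathcal L_{N,t}$. Hence every triple $(s,k,a)$ not enumerated by stage $t$ is good. Returning the first such $a$ defines a computable optimal policy.

**Rank one: no uniform algorithm.** Some pair of objectives crosses. Give the others zero rewards. Given $e$, let $O^\pm$ be the whole positive quadrant if $e\in I^\pm$, and empty otherwise. These cones are disjoint, invariant, and effectively open uniformly in $e$. Construct the MDP of Theorem 1, with start state $s_\star$. An algorithm returning a greedy first action would compute a separator, which is impossible. ∎

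### B.6 Proof of Corollary 3

Choose $U,D\in\Gamma$ with $\alpha=x(U)>1>x(D)$. Let the start state have discount $U$ and move uniformly to itself or to $s_\star$. After $t\ge1$ steps, the weights are
$$y_t=y_\infty+(\eta U)^t(\mathbf 1-y_\infty),\qquad y_{\infty,i}=\frac{1-\eta}{1-\eta U_i}\in(0,1).$$
The rationals $x_t=x(y_t)$ converge to the rational $x_\infty=x(y_\infty)$. The difference $x_t-x_\infty$ has the sign of
$$y_{\infty,1}(1-y_{\infty,2})\,U_2^t-y_{\infty,2}(1-y_{\infty,1})\,U_1^t,$$
which is positive for large $t$. We can therefore compute positive times $t_0,t_1,\dots$ with
$$\alpha x_\infty>x_{t_0}>x_{t_1}>\dots>x_\infty .$$

Let $O_e$ consist of the $w>0$ for which $\alpha^kx(w)\in(x_{t_{2e+2}},x_{t_{2e}})$ for some $k\in\mathbb Z$. These cones are disjoint, $U$-invariant and uniformly effectively open, and $y_{t_{2e+1}}\in O_e$. Apply Theorem 1 to $O^\pm=\bigcup_{e\in I^\pm}O_e$. The agent's choices on reaching $s_\star$ at the times $t_{2e+1}$ then compute a separator. ∎
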